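# Off-policy reinforcement learning with polynomial bases on non-invariant data regions: an exact threshold for policy evaluation and convergence of the iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy reinforcement learning (RL) fits a critic and an actor to data from a bounded region, although the policy being evaluated usually drives the state out of that region. This paper studies when the method nevertheless works. We consider real-analytic systems with tanh-constrained inputs, polynomial bases of degree $N$, a symmetric convex data region, and sufficiently dense exact data recorded over short intervals. The answer depends on the overshoot $\omega$ of the closed loop and the analyticity radius $r$ of the solution, both measured by the Green function of the region. If the closed loop and the input matrix are quotients of entire functions and $r>\omega$, the policy evaluation error is at most $e^{(\omega-r+o(1))N}$. If also the input matrix is polynomial and $\omega>0$, this exponent is attained for every $r$, so $r=\omega$ is the exact threshold. In that case, arbitrarily small analytic changes of the cost can make the critic diverge exponentially inside the data region. If the plant and the optimal value are analytic to a radius $r>3\omega$, the whole iteration converges when started near the optimum with gradually increasing degree. No invariance or uniform excitation bound is assumed. On sufficiently small regions, any linear actor that stabilizes the linearization is a valid start, and the optimal controller is learned on a ball whose size does not depend on the region.

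**Keywords:** Constrained optimal control; Off-policy reinforcement learning; Hamilton–Jacobi–Bellman equation; The method of weighted residuals; Extrapolation

## 1. Introduction

Optimal feedback design for a nonlinear system with bounded inputs leads to a Hamilton–Jacobi–Bellman equation (HJBE), which seldom has a closed-form solution. Successive approximation replaces it by a sequence of linear equations (Saridis & Lee, 1979). These are then solved in a finite basis on a bounded region (Abu-Khalaf & Lewis, 2005; Beard, Saridis, & Wen, 1997). Off-policy RL does this without a model (Jiang & Jiang, 2014; Luo, Wu, Huang, & Liu, 2014). Luo, Wu, Huang, and Liu (2015) extended it to constrained inputs by the method of weighted residuals. They argued that it overcomes insufficient exploration, because states and inputs may be sampled freely.

Free sampling leaves one difficulty. The value of a state accumulates along its future trajectory, which usually leaves the sampled region. For instance, no box centered at the origin is invariant for a system containing the equation $\dot x_1=x_2$. Changing the system outside the region can then change the value inside it without changing the data. When the method succeeds on such a region, it does so by extrapolating.

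The convergence proof of Luo et al. (2015) integrates along entire closed-loop trajectories. It also assumes an excitation bound, their condition (38), that is uniform in the iteration and in the size of the basis. Ehring, Azmi, and Haasdonk (2025) drew attention to the role of invariance and constructed invariant computational domains. Kundu and Kunisch (2020) treated the exact constrained iteration under an equicontinuity assumption. Neural approximations were analyzed for each fixed iteration by Meng et al. (2024), and through interior estimates by Kim, Kim, Kim, and Cho (2025). Yao, Zhang, Yang, and Zhu (2026) gave off-policy guarantees under coverage conditions. To our knowledge, no earlier result determines when the least-squares method converges on a region that the closed loop leaves.

This paper addresses that question for analytic systems, polynomial bases, symmetric convex regions and dense data with short recording intervals.

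- Theorems 1 and 2 give the exact worst-case error exponent of policy evaluation, for meromorphic closed loops with a polynomial input matrix.
- For the same class, Theorem 3 shows that convergence for all analytic costs holds only on invariant regions.
- Theorem 4 proves local convergence of the whole iteration under a sufficient analyticity condition, uniformly in the iteration index.
- Theorem 5 removes that condition and the need for a nearly optimal start, on sufficiently small regions.

The tools from potential theory are classical. The divergence is a relative of the phenomenon of Runge (1901). Least-squares extrapolation of a function of one variable was analyzed by Demanet and Townsend (2019), and the use of dense samples follows Calvi and Levenberg (2008). Raising the degree along a Newton iteration is the smoothing idea of Moser (1966).

Section 2 describes the problem, and Section 3 derives a model-based stability estimate. Section 4 analyzes the data-based method. Section 5 gives examples and Section 6 concludes.

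*Notation:* $\|h\|_S$ is the supremum of $|h|$ on $S$. For a critic–actor pair $q=(V,\upsilon)$, we write $\|q\|_S=\sup_S(|V|+|\nabla V|+|\upsilon|)$. The space $\mathcal P_N$ consists of the real polynomial pairs of degree at most $N$ that vanish at the origin. $T_j$ is the Chebyshev polynomial of degree $j$. The positive constants $C,c$ may depend on the problem and on a tolerance $\epsilon$, but not on the degree, the iteration or the data.

## 2. Problem description

Consider

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U=[-\beta,\beta]^m,\quad f(0)=0, \tag{1}$$

with the cost

$$\int_0^\infty\big(Q(x)+W(u)\big)\,dt,\qquad W(u)=2\sum_{l=1}^mR_l\int_0^{u_l}\varphi^{-1}(s)\,ds. \tag{2}$$

Here $\varphi(s)=\beta\tanh(s/\beta)$ acts componentwise and $R=\mathrm{diag}(R_l)>0$. The function $Q$ is positive definite, in the sense that $Q(0)=0$ and $Q(x)\ge c|x|^2$. An *actor* $\nu(x)$ defines the policy $u=\varphi(\nu(x))$. Its closed loop and running cost are

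$$F_\nu=f+g\varphi(\nu),\qquad \ell_\nu=Q+W(\varphi(\nu)).$$

The data region $\mathcal X$ is the closed unit ball of a norm $|\cdot|_{\mathcal X}$ on $\mathbb R^n$, for example a box or an ellipsoid.

**Definition 1.** An actor $\nu$ is *stabilizing* if $\nu(0)=0$, the matrix $\partial_xF_\nu(0)$ is Hurwitz, and all closed-loop trajectories from $\mathcal X$ converge to the origin. We also require $f,g,Q,\nu$ to be real-analytic near the union $\Omega$ of these trajectories. The *overshoot* of $\nu$ is

$$\omega=\operatorname{arcosh}\Lambda,\qquad \Lambda=\max_{x\in\Omega}|x|_{\mathcal X}. \qquad\square$$

The set $\Omega$ is compact and invariant, and $\omega=0$ exactly when $\mathcal X$ is invariant. Exponential stability of the complexified system shows that the flow $\Phi_t$ of $F_\nu$ satisfies

$$|\Phi_t(z)|\le Ce^{-ct}|z|,\qquad \|\partial_z\Phi_t(z)\|\le Ce^{-ct} \tag{3}$$

for $z$ in a complex neighborhood of $\Omega$. Hence the value and the improved actor,

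$$V_\nu=\int_0^\infty\ell_\nu\circ\Phi_t\,dt,\qquad \nu^+=-\tfrac12R^{-1}g^{\mathrm T}\nabla V_\nu,$$

are holomorphic near $\Omega$. Put $q_\nu=(V_\nu,\nu^+)$. If $\nu^{*+}=\nu^*$, then $V^*=V_{\nu^*}$ is a stabilizing solution of the HJBE, and we write $q^*=(V^*,\nu^*)$.

Analyticity will be measured as follows. Let $\gamma(t)=\log|t+\sqrt{t^2-1}|\ge0$. The set $\{\gamma<r\}\subset\mathbb C$ is the ellipse with foci $\pm1$ and semi-axes $\cosh r$ and $\sinh r$. Define

$$G(z)=\max\{\gamma(\lambda^{\mathrm T}z):\lambda\in\mathbb R^n,\ |\lambda^{\mathrm T}x|\le1\text{ on }\mathcal X\},\qquad \mathcal X_r=\{z\in\mathbb C^n:G(z)<r\}. \tag{4}$$

For a box, $\mathcal X_r$ is a product of ellipses. In general, (4) gives

$$\max_\Omega G=\omega,\qquad G(z)\le C\operatorname{dist}(z,\mathcal X)^{1/2},\qquad G(z)=\log(1+|z|)+O(1).$$

A function is called *holomorphic on $\mathcal X_r$* if it extends holomorphically to $\mathcal X_r$ from a neighborhood of $\mathcal X$. Let $\mathcal Y_N$ be the set of real points within distance $N^{-2}$ of $\mathcal X$. Then $e^{NG}\le C$ on $\mathcal Y_N$.

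By Lundin (1985), $G$ is the pluricomplex Green function of $\mathcal X$. We use the following standard facts (Klimek, 1991; Ransford, 1995; Siciak, 1962).

**(F1)** A polynomial $p$ of degree at most $N$ satisfies $|p|\le\|p\|_{\mathcal X}\,e^{NG}$.

**(F2)** Let $h$ be holomorphic on $\mathcal X_\rho$, with $|h|\le A$ on $\mathcal X$ and $|h|\le B$ on $\mathcal X_\rho$, where $A\le B$. Then $|h|\le A^{1-G/\rho}B^{G/\rho}$.

**(F3)** Let $h$ be holomorphic on $\mathcal X_r$ with $|h|\le1$. There are polynomials $p_N$ of degree at most $N$, real if $h$ is real on $\mathcal X$, such that for every $\epsilon>0$,

$$\|h-p_N\|_{\{G\le s\}}\le Ce^{(s-r+\epsilon)N}\quad(0\le s<r),\qquad \|p_N\|_{\{G\le s\}}\le Ce^{(s-r+\epsilon)N}\quad(s\ge r).$$

The constant does not depend on $h$. The case $s=0$ is the Bernstein–Walsh–Siciak theorem, and the others follow by applying (F1) to $p_{N+1}-p_N$. Cauchy's inequalities give the same bounds for gradients. If $h(0)=0$, we may take $p_N(0)=0$.

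**(F4)** Let $w_N$ be subharmonic and locally uniformly bounded above on a plane domain. Let $w^*$ be the upper semicontinuous regularization of $w=\limsup w_N$. Then $w^*$ is subharmonic or identically $-\infty$, and $w=w^*$ outside a polar set. Moreover, $\limsup\max_Kw_N\le\max_Kw^*$ for every compact $K$. A polar set has zero area and contains no arc.

## 3. Model-based stability estimate

For $q=(V,\upsilon)$, define

$$\mathcal L_\nu q(x,u)=\nabla V^{\mathrm T}(f+gu)+2\upsilon^{\mathrm T}R\,(u-\varphi(\nu)). \tag{5}$$

The exact pair satisfies $\mathcal L_\nu q_\nu+\ell_\nu=0$ for all $u$. This is the differential form of the off-policy equation of Luo et al. (2015).

We say that a stabilizing actor satisfies $(\mathrm H_\rho)$, where $\omega<\rho\le\infty$, if there is a function $\chi$ without zeros on $\Omega$ such that $\chi$, $\chi F_\nu$ and $\chi g$ are holomorphic on $\mathcal X_\rho$. We then put

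$$\kappa=\frac{\omega}{1-\omega/\rho}. \tag{6}$$

**Remark 1.** The poles of tanh are harmless here, since $\chi$ may contain the factor $\prod_l\cosh(\nu_l/\beta)$. Suppose that $f$ and $g$ are quotients of entire functions whose denominators have no real zeros. Then every stabilizing polynomial actor satisfies $(\mathrm H_\infty)$, and $\kappa=\omega$. □

**Lemma 1.** *Assume $(\mathrm H_\rho)$ and let $\epsilon>0$. For large $N$ and $q\in\mathcal P_N$, put $E=\|\mathcal L_\nu q\|_{\mathcal X\times\mathcal U}$. Then*

$$\|q\|_\Omega\le Ce^{(\kappa+\epsilon)N}E, \tag{7}$$

*and $\mathcal L_\nu q$ has Lipschitz constant at most $CN^2E$ on $\mathcal Y_N\times\mathcal U$.*

**Proof.** Write $\mathcal L_\nu q=a_0+a_1^{\mathrm T}(u-\varphi(\nu))$, where

$$a_0=\nabla V^{\mathrm T}F_\nu,\qquad a_1=g^{\mathrm T}\nabla V+2R\upsilon.$$

This expression is affine in $u$, the set $\mathcal U$ has interior, and $\varphi(\nu)$ is bounded. Hence $|a_0|+|a_1|\le CE$ on $\mathcal X$. Also $E\le C\|q\|_\Omega$.

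Fix $\omega<\omega'<\rho'<\rho$ and put $\theta=\omega'/\rho'$. By (F1),

$$|\chi a_0|+|\chi a_1|\le Ce^{\rho'N}\|q\|_\Omega\quad\text{on }\mathcal X_{\rho'}. \tag{8}$$

By (F2), the same functions are bounded on $\mathcal X_{\omega'}$ by a constant times

$$J=E^{1-\theta}e^{\omega'N}\|q\|_\Omega^\theta.$$

The set $\mathcal X_{\omega'}$ contains a fixed complex neighborhood of $\Omega$ on which $1/\chi$ is bounded. Cauchy's inequalities therefore give $|\nabla a_0|+|a_1|\le CJ$ on $\Omega$.

Differentiate the identity $V=V\circ\Phi_T-\int_0^Ta_0\circ\Phi_t\,dt$ and let $T\to\infty$. By (3),

$$\nabla V(x)=-\int_0^\infty\partial_x\Phi_t(x)^{\mathrm T}\,\nabla a_0(\Phi_t(x))\,dt,$$

so $\|\nabla V\|_\Omega\le CJ$. Integrating $\nabla V^{\mathrm T}F_\nu$ along trajectories gives $\|V\|_\Omega\le CJ$. The definition of $a_1$ gives $\|\upsilon\|_\Omega\le CJ$.

Thus $\|q\|_\Omega\le CJ$, that is, $\|q\|_\Omega\le Ce^{\omega'N/(1-\theta)}E$. Taking $\omega'$ near $\omega$ and $\rho'$ near $\rho$ proves (7).

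Now insert (7) into (8) and apply (F2) again. This gives $|\chi a_0|+|\chi a_1|\le CEe^{CNG}$ on $\mathcal X_{\rho'}$. The right side is at most $CE$ within complex distance $2N^{-2}$ of $\mathcal X$. Cauchy's inequalities give the Lipschitz bound. □

## 4. Data-based constrained optimal control

### 4.1. The off-policy least-squares method

A data set consists of $M$ points $(x_k,u_k)\in\mathcal X\times\mathcal U$, together with the trajectories $x_k(t)$, $0\le t\le\Delta t$, that start at $x_k$ under the constant inputs $u_k$. Put

$$(\mathcal Ah)_k=\frac1{\Delta t}\int_0^{\Delta t}h(x_k(t),u_k)\,dt,\qquad \|\sigma\|_M^2=\frac1M\sum_{k=1}^M\sigma_k^2.$$

One off-policy step from the actor $\nu$ computes

$$\hat q_N=(\hat V_N,\hat\upsilon_N)=\arg\min_{q\in\mathcal P_N}\|\mathcal A(\mathcal L_\nu q+\ell_\nu)\|_M. \tag{9}$$

No model is needed, because the integral of $\nabla V^{\mathrm T}(f+gu_k)$ equals $V(x_k(\Delta t))-V(x_k)$. This is the update (37) of Luo et al. (2015), with the least-squares weights used in their simulations.

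**Algorithm 1.** Off-policy RL with polynomial bases.

- *Step 1:* Choose an actor $\nu^{(0)}$ and degrees $N_0\le N_1\le\cdots$. Let $i=0$.
- *Step 2:* Solve (9) with $\nu=\nu^{(i)}$ and $N=N_i$. Call the result $q^{(i)}=(V^{(i)},\nu^{(i+1)})$.
- *Step 3:* Increase $i$ by one and return to Step 2. □

**Definition 2.** Let $d=3(n+m)+1$. The data *resolve degree $N$* if $\Delta t\le N^{-3}$ and every ball of radius $N^{-3}$ centered in $\mathcal X\times\mathcal U$ contains at least $N^{-d}M$ of the points. □

This condition does not involve the policy. If $\Delta t\le N^{-3}$, uniform Monte-Carlo sampling with $M\ge N^{d+1}$ satisfies it with probability $1-O(e^{-cN})$. This follows from Chernoff's bound on a net of balls. With the same probability, the batch resolves all sufficiently large degrees below $N$ as well. The exponents have not been optimized.

**Lemma 2.** *Assume $(\mathrm H_\rho)$, let $\epsilon>0$, and let the data resolve a sufficiently large degree $N$. Then*

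$$\|q\|_\Omega\le e^{(\kappa+\epsilon)N}\|\mathcal A\mathcal L_\nu q\|_M\qquad(q\in\mathcal P_N). \tag{10}$$

*Hence (9) has a unique solution, which is linear in $\ell_\nu$. For every $p\in\mathcal P_N$,*

$$\|\hat q_N-p\|_\Omega\le e^{(\kappa+\epsilon)N}\|\mathcal L_\nu p+\ell_\nu\|_{\mathcal Y_N\times\mathcal U}. \tag{11}$$

**Proof.** Each recorded trajectory stays within $CN^{-3}$ of its initial point, and so lies in $\mathcal Y_N$. Choose a point of $\mathcal X\times\mathcal U$ at which $|\mathcal L_\nu q|=E$. By the Lipschitz bound in Lemma 1, every sample within $N^{-3}$ of this point satisfies

$$|(\mathcal A\mathcal L_\nu q)_k|\ge E-CE/N\ge E/2.$$

Therefore $E\le2N^{d/2}\|\mathcal A\mathcal L_\nu q\|_M$. Now (10) follows from (7) with $\epsilon/2$ in place of $\epsilon$.

The vector $\mathcal A\mathcal L_\nu(\hat q_N-p)$ is an orthogonal projection of $-\mathcal A(\mathcal L_\nu p+\ell_\nu)$. This gives (11). □

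### 4.2. Convergence of policy evaluation

**Theorem 1.** *Let $\nu$ be stabilizing and satisfy $(\mathrm H_\rho)$. Suppose that $q_\nu$ is holomorphic on $\mathcal X_r$, where $\kappa<r<\infty$. For every $\epsilon>0$ and all data that resolve a sufficiently large degree $N$,*

$$\|\hat q_N-q_\nu\|_\Omega\le Ce^{(\kappa-r+\epsilon)N}. \tag{12}$$

*In particular, under $(\mathrm H_\infty)$ the method converges on all of $\Omega$ whenever $r>\omega$.*

**Proof.** Apply (F3) to $q_\nu$ with a slightly smaller radius. This gives $p_N\in\mathcal P_N$ with $\|p_N-q_\nu\|_{\mathcal Y_N}\le Ce^{(\epsilon/2-r)N}$. Since $\mathcal L_\nu p_N+\ell_\nu=\mathcal L_\nu(p_N-q_\nu)$, inequality (11) yields

$$\|\hat q_N-p_N\|_\Omega\le Ce^{(\kappa-r+\epsilon)N}. \tag{13}$$

Finally, $\omega\le\kappa<r$, so (F3) gives $\|p_N-q_\nu\|_\Omega\le Ce^{(\omega-r+\epsilon)N}$. □

The derivation of (13) is valid for every $r>0$. It uses only that the pair is holomorphic on $\mathcal X_r$ and solves the equation near $\mathcal X$.

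### 4.3. Sharpness of the threshold

Throughout this subsection, $g$ is a polynomial and $\nu$ is a stabilizing actor that satisfies $(\mathrm H_\infty)$ and has $\omega>0$. For each large $N$, we fix a data set that resolves degree $N$. Choose $x_*\in\Omega$ and $\lambda\in\mathbb R^n$ such that

$$|\lambda^{\mathrm T}x|\le1\text{ on }\mathcal X,\qquad \lambda^{\mathrm T}x_*=\Lambda.$$

Let $S_N\ell$ denote the critic returned by (9) when $\ell_\nu$ is replaced by $\ell$. We extend $S_N$ to complex $\ell$ by linearity. Let $P$ be a polynomial of degree at most $N-\deg g$ with $P=O(|x|^2)$. For $\ell=-\nabla P^{\mathrm T}F_\nu$, the pair $(P,-\frac12R^{-1}g^{\mathrm T}\nabla P)\in\mathcal P_N$ has zero residual. Hence

$$S_N(-\nabla P^{\mathrm T}F_\nu)=P. \tag{14}$$

**Theorem 2.** *For every $r>0$ there is a positive definite real-analytic $Q$ on a neighborhood of $\Omega$ such that $q_\nu$ is holomorphic on $\mathcal X_r$ and*

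$$\limsup_{N\to\infty}\frac1N\log|\hat V_N(x_*)-V_\nu(x_*)|=\omega-r.$$

**Proof.** For $\zeta\in\mathbb C\setminus[-1,1]$, put

$$\phi_\zeta(x)=\frac{(\lambda^{\mathrm T}x)^2}{\zeta-\lambda^{\mathrm T}x},\qquad E_N(\zeta)=(\zeta-\Lambda)\,S_N(-\nabla\phi_\zeta^{\mathrm T}F_\nu)(x_*)-\Lambda^2.$$

For $\zeta\ne\Lambda$, the quotient $E_N(\zeta)/(\zeta-\Lambda)$ is the error made at $x_*$ in recovering $\phi_\zeta$. The data lie in $\mathcal Y_N$. Hence $E_N$ is holomorphic near any compact subset of $\mathbb C\setminus[-1,1]$ once $N$ is large.

By (4), $\phi_\zeta$ is holomorphic on $\mathcal X_{\gamma(\zeta)}$. By (13) and the two cases of (F3), the subharmonic functions

$$w_N=\frac1N\log|E_N|+\gamma-\omega$$

have $\limsup w_N\le0$, locally uniformly. Let $w^*$ be as in (F4). By the maximum principle, either $w^*\equiv0$ or $w^*<0$ everywhere.

Suppose that $w^*<0$, and fix $0<s<\omega$. By (F4), there is $\eta>0$ such that $|E_N|\le e^{(\omega-s-\eta)N}$ on the ellipse $\{\gamma=s\}$ for large $N$. Let $j=N-2-\deg g$. Near $\mathcal X$, Cauchy's formula g, gives

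$$(\lambda^{\mathrm T}x)^2\,T_j(\lambda^{\mathrm T}x)=\frac1{2\pi\mathrm i}\oint_{\gamma=s}T_j(\zeta)\,\phi_\zeta(x)\,d\zeta.$$

Apply (14) to this polynomial and evaluate at $x_*$. Since $\Lambda$ lies outside the contour,

$$\Lambda^2\cosh(j\omega)=\frac1{2\pi\mathrm i}\oint_{\gamma=s}T_j(\zeta)\,\frac{E_N(\zeta)}{\zeta-\Lambda}\,d\zeta.$$

As $|T_j|\le e^{j\gamma}$, the right side has modulus at most $Ce^{(\omega-\eta)N}$. This is impossible for large $N$. Therefore $w^*\equiv0$, and

$$\limsup_{N\to\infty}\frac1N\log|E_N(\zeta)|=\omega-\gamma(\zeta)\quad\text{outside a polar set.} \tag{15}$$

Choose a non-real $\zeta$ with $\gamma(\zeta)=r$ for which (15) holds. On $\mathbb R^n$, the real and imaginary parts of $\phi_\zeta$ are real-analytic. They are linear combinations of $\phi_\zeta$ and $\phi_{\bar\zeta}$, so they are holomorphic on $\mathcal X_r$. At least one of them, say $\phi$, has error exponent $\omega-r$.

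It remains to obtain a positive definite cost. Approximate $\int_0^\infty|\Phi_t|^2dt$ in $C^2$ near $\Omega$ by a polynomial $V^0=O(|x|^2)$. If the approximation is close enough, then $-\nabla V^{0\mathrm T}F_\nu\ge|x|^2/2$ near $\Omega$. After multiplying $V^0$ by a large constant,

$$Q=-\nabla(V^0+\phi)^{\mathrm T}F_\nu-W(\varphi(\nu))$$

is positive definite near $\Omega$. For this cost, $V_\nu=V^0+\phi$. By (14), the term $V^0$ contributes no error. □

The point $x_*$ lies outside the data region. The next theorem shows that the error also returns along trajectories into the region.

**Theorem 3.** *Let $Q_0$ be positive definite and real-analytic near $\Omega$. There are $x_0\in\mathcal X$, $c>0$ and a complex neighborhood $U$ of $\Omega$ with the following property. Arbitrarily close to $Q_0$ in $\|\cdot\|_U$, there are positive definite real-analytic costs $Q$ for which*

$$\limsup_{N\to\infty}e^{-cN}|\hat V_N(x_0)|=\infty,$$

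*while the minimum in (9) tends to zero exponentially.*

**Proof.** *(1) Large polynomials with small residual.* Choose $x_0\in\mathcal X$ whose trajectory passes through $x_*$. Put

$$y_j(x)=(\lambda^{\mathrm T}x)^2\,T_j(\lambda^{\mathrm T}x)^2,\qquad Y_j=\int_0^\infty y_j\circ\Phi_t\,dt.$$

The function $y_j$ is nonnegative on $\mathbb R^n$, and $\lambda^{\mathrm T}\Phi_t(x_0)\ge\cosh(\omega/2)$ on some time interval. Hence $Y_j(x_0)\ge ce^{\omega j}$.

By (3), there is $s>0$ such that $Y_j$ is holomorphic on $\mathcal X_s$ and $|Y_j|\le Ce^{Cj}$ there. Moreover, $\nabla Y_j^{\mathrm T}F_\nu=-y_j$ and $Y_j=O(|x|^2)$.

Take $j=\lfloor N/A\rfloor$, where $A$ is a large constant. Approximate $Y_j$ by (F3) and subtract the affine part of the approximant at the origin. This gives a real polynomial $P_N=O(|x|^2)$ of degree at most $N/2$ with $|P_N-Y_j|\le C$ on $\mathcal X_{s/2}$.

Let $h_N=-\nabla P_N^{\mathrm T}F_\nu$ and $s'=\min(s/4,\omega/8)$. For large $N$, (14) and the bound $|y_j|\le Ce^{2js'}$ on $\mathcal X_{s'}$ give

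$$S_Nh_N(x_0)=P_N(x_0)\ge ce^{\omega j},\qquad \|h_N\|_{\mathcal X_{s'}}\le Ce^{\omega j/4}. \tag{16}$$

By (F1), $|h_N|\le e^{C_1N}$ on a fixed complex neighborhood $U_0$ of $\Omega$.

*(2) An analytic cutoff.* Choose $a>0$ such that $x+\mathrm iy\in\mathcal X_{s'}$ whenever $\operatorname{dist}(x,\mathcal X)\le3a$ and $|y|\le a$. Define the entire function

$$\psi_N(z)=\Big(\frac{BN}{\pi}\Big)^{n/2}\int_{\operatorname{dist}(\xi,\mathcal X)\le2a}e^{-BN(z-\xi)^{\mathrm T}(z-\xi)}\,d\xi.$$

It takes values in $[0,1]$ on $\mathbb R^n$, and $|\psi_N(x+\mathrm iy)|\le e^{BN|y|^2}\psi_N(x)$. The Gaussian tail bound gives

$$1-\psi_N(x)\le Ce^{-BNa^2/2}\ \text{ if }\operatorname{dist}(x,\mathcal X)\le a,\qquad \psi_N(x)\le Ce^{-BNa^2/2}\ \text{ if }\operatorname{dist}(x,\mathcal X)\ge3a.$$

Fix $B$ with $Ba^2/2\ge C_1+\omega+1$. Then choose $0<\eta\le a$ with $B\eta^2\le\omega/(4A)$, and put

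$$U=\{x+\mathrm iy:\operatorname{dist}(x,\Omega)<\eta,\ |y|<\eta\}.$$

Decrease $\eta$ so that $U\subset U_0$ and both $Q_0$ and $W(\varphi(\nu))$ are bounded and holomorphic on $U$.

The bounds above give $\|h_N\psi_N\|_U\le Ce^{\omega j/2}$. Applying (11) with $p=0$ to the cost $h_N(1-\psi_N)$ gives

$$S_N(h_N\psi_N)(x_0)=P_N(x_0)+O(1)\ge ce^{\omega j}.$$

*(3) Uniform boundedness.* Let $\mathcal H$ be the Banach space of bounded holomorphic functions on $U$ that are real at real points and are $O(|x|^2)$ at the origin. By part (2), the functional $\ell\mapsto S_N\ell(x_0)$ has norm at least $ce^{\omega j/2}$ on $\mathcal H$.

By the Banach–Steinhaus theorem, $e^{-\omega j/4}S_N\ell(x_0)$ is unbounded for a dense set of $\ell\in\mathcal H$. Choose such an $\ell$ near $Q_0+W(\varphi(\nu))$. Every $h\in\mathcal H$ satisfies $|h(x)|\le C\|h\|_U|x|^2$ on a fixed real neighborhood of $\Omega$. Hence $Q=\ell-W(\varphi(\nu))$ is positive definite.

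For this cost, $q_\nu$ is holomorphic on some $\mathcal X_r$ with $r>0$. By (F3), the minimum in (9) decays exponentially. □

**Corollary 1.** *Let $g$ be polynomial, let $\nu$ be stabilizing with $(\mathrm H_\infty)$, and let the data resolve each degree used. Then $\hat V_N\to V_\nu$ uniformly on $\mathcal X$ for every positive definite analytic $Q$ if and only if $\mathcal X$ is invariant under $F_\nu$.*

**Proof.** If $\omega=0$, Theorem 1 applies with some $r>0$. If $\omega>0$, use Theorem 3. □

**Remark 2.** The supremum and $L^2$ norms of a polynomial on $\mathcal X$ differ by at most a power of its degree. So (16) shows that the smallest eigenvalue of the normal matrix of (9) decays exponentially in any $L^2(\mathcal X)$-orthonormal basis. In the setting of this subsection, condition (38) of Luo et al. (2015) cannot hold uniformly in $N$ for such a basis with least-squares weights. Theorem 1 shows that convergence is nevertheless possible. □

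**Remark 3.** Extrapolation amplifies data errors. Let $r>\omega$, and suppose that each averaged cost is recorded with an error of at most $\delta$. By (10), this adds at most $e^{(\omega+\epsilon)N}\delta$ to (12). Choosing $N=\lceil r^{-1}\log(1/\delta)\rceil$ gives a total error $O(\delta^{1-\omega/r-\epsilon})$ for every $\epsilon>0$. Demanet and Townsend (2019) found the same type of exponent for the extrapolation of functions. □

### 4.4. Convergence analysis of the whole iteration

From now on, $\Omega$ and $\omega$ refer to the actor $\nu^*$ of a stabilizing solution of the HJBE. The matrix $g$ need not be polynomial.

**Theorem 4.** *Suppose that $q^*$ is holomorphic on $\mathcal X_r$, that $\nu^*$ satisfies $(\mathrm H_\rho)$, and that $2\kappa<r<\infty$. These conditions hold with $\rho=r$ if $f,g,V^*$ are holomorphic on $\mathcal X_r$ and $r>3\omega$.*

*Let $0<\epsilon<(r-2\kappa)/4$. There are $\tau>0$ and $N_*\ge1/\tau$ with the following property. Run Algorithm 1 with data that resolve each degree used, and with*

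$$N_0\ge N_*,\qquad N_i\le N_{i+1}\le(1+\tau)N_i,\qquad \|\nu^{(0)}-\nu^*\|_{\mathcal Y_{N_0}}\le e^{-rN_0/2},$$

*where $\nu^{(0)}$ is continuous. Then:*

1. *Every step has a unique solution. For all $i\ge0$ and each $0\le s\le r-\kappa-\epsilon$,*
$$\|q^{(i)}-q^*\|_{\{G\le s\}}\le Ce^{(\kappa+s-r+\epsilon)N_i}.$$
2. *Once $N_i$ is large enough, $\nu^{(i+1)}$ is stabilizing. Its cost on $\mathcal X$ exceeds $V^*$ by at most $Ce^{2(\kappa+\omega-r+2\epsilon)N_i}$.*
3. *If the degree and the data are kept fixed from some step on, then $q^{(i)}$ converges geometrically.*

**Proof.** The sufficient condition follows by taking $\chi=\prod_l\cosh(\nu_l^*/\beta)$. Indeed, for $\rho=r$, the inequality $r>2\kappa$ is equivalent to $r>3\omega$.

Put

$$k_1=\kappa+\epsilon/2,\qquad k_2=r/2-\epsilon/4,\qquad \tau=\frac{k_2-k_1}{2k_2}>0.$$

Let $p_N\in\mathcal P_N$ be the approximants of $q^*$ from (F3).

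(1) Consider one step of degree $N\ge N_*$ from an actor $\nu$ such that

$$\delta:=\|\nu-\nu^*\|_{\mathcal Y_N}\le e^{-k_2N}. \tag{17}$$

Since $0<\varphi'\le1$, (5) and (F1) give $|\mathcal L_\nu q-\mathcal L_{\nu^*}q|\le C\delta\|q\|_\Omega$ on $\mathcal Y_N\times\mathcal U$. Apply (10) to $\nu^*$ with exponent $k_1$. As $k_2>k_1$, the perturbation can be absorbed when $N_*$ is large:

$$\|q\|_\Omega\le2e^{k_1N}\|\mathcal A\mathcal L_\nu q\|_M\qquad(q\in\mathcal P_N). \tag{18}$$

In particular, the step has a unique solution.

Next, the HJBE and the identity $g^{\mathrm T}\nabla V^*=-2R\nu^*$ give

$$\mathcal L_\nu q^*+\ell_\nu=2\sum_lR_l\int_{\nu_l^*}^{\nu_l}(t-\nu_l^*)\,\varphi'(t)\,dt=:B_\nu,\qquad 0\le B_\nu\le C|\nu-\nu^*|^2. \tag{19}$$

For every $r'<r$, the residual of $p_N$ is therefore at most $C(\delta^2+e^{-r'N})$. The projection argument of Lemma 2, now with (18), yields

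$$\|\hat q_N-p_N\|_\Omega\le Ce^{k_1N}\big(\delta^2+e^{-r'N}\big). \tag{20}$$

Take $r'=2k_2$. By (F1) and (F3), the error of the new actor on $\mathcal Y_N$ is at most

$$Ce^{(k_1-2k_2)N}\le e^{-k_2(1+\tau)N}$$

when $N_*$ is large. So (17) holds at the next degree. It holds initially, and hence at every step. Since $k_1-2k_2=\kappa-r+\epsilon$, part (1) follows from (20), (F1) and (F3).

(2) Take $s=\omega+\epsilon$ in part (1). By Cauchy's inequalities, $\nu^{(i+1)}-\nu^*$ has $C^1$ norm at most $Ce^{(\kappa+\omega-r+2\epsilon)N_i}$ near $\Omega$. It also vanishes at the origin.

For large $N_i$, such a perturbation preserves uniform exponential attraction of $\mathcal X$ and keeps the trajectories near $\Omega$. Along the new closed loop, $\frac d{dt}V^*+\ell_{\nu^{(i+1)}}=B_{\nu^{(i+1)}}$. Integrating and using (19) proves the cost bound.

(3) Let $\nu,\nu'$ satisfy (17), and put $D=\|\nu-\nu'\|_{\mathcal Y_N}$. Let $q$ and $q'=(V',\upsilon')$ be the corresponding solutions of (9), with residual vectors $\sigma$ and $\sigma'$. From part (1), $\|\sigma'\|_M\le Ce^{-2k_2N}$, and $\upsilon'$ satisfies (17).

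Put $v=\mathcal A\mathcal L_\nu(q-q')$. Then $v=\sigma-\sigma'-\xi$, where

$$\xi=\mathcal A\Big(2\sum_lR_l\int_{\nu'_l}^{\nu_l}(t-\upsilon'_l)\,\varphi'(t)\,dt\Big),\qquad \|\xi\|_M\le Ce^{-k_2N}D.$$

The two normal equations give

$$\|v\|_M^2=-\langle v,\xi\rangle_M-\big\langle\mathcal A(\mathcal L_\nu-\mathcal L_{\nu'})(q-q'),\sigma'\big\rangle_M.$$

By (18), the last term has modulus at most $CDe^{(k_1-2k_2)N}\|v\|_M$. Hence $\|v\|_M\le Ce^{-k_2N}D$. Using (18) and (F1) once more,

$$\|q-q'\|_{\mathcal Y_N}\le Ce^{(k_1-k_2)N}D\le D/2.$$

The update is therefore a contraction on the actors satisfying (17). □

**Remark 4.** With $N_0=N_*$, the initial condition describes a fixed neighborhood of $\nu^*$. If the degrees grow geometrically, accuracy $\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ linear solves. One Monte-Carlo batch, of size polynomial in $\log(1/\varepsilon)$, suffices for all of them with high probability. □

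The hypotheses of Theorem 4 involve the unknown solution. On small regions, they can be replaced by conditions on the linearization.

**Theorem 5.** *Let $f,g,Q$ be real-analytic near the origin, with $Q$ positive definite. Let $K_0$ be any matrix such that $\partial_xf(0)+g(0)K_0$ is Hurwitz. There are $\tau,b_0,a_0>0$ and integers $N_*\ge1/\tau$ and $i_0$ such that the following holds for every $0<b\le b_0$.*

*Collect data with $(x_k,u_k)\in b\mathcal X\times b\,\mathcal U$, so that after division by $b$ they resolve each degree used. Run Algorithm 1 from $\nu^{(0)}=K_0x$, with*

$$N_i=N_*\ \ (i\le i_0),\qquad N_i\le N_{i+1}\le(1+\tau)N_i,\qquad N_i\to\infty.$$

*Then every step has a unique solution, and for all large $i$,*

$$\|q^{(i)}-q^*\|_{\{|x|\le a_0\}}\le e^{-N_i}.$$

*The radius $a_0$ does not depend on $b$.*

**Proof.** For analytic data with stabilizable linearization and positive definite quadratic cost terms, the HJBE has an analytic stabilizing solution $V^*$ near the origin. Its quadratic part is given by the Riccati equation (Al'brekht, 1961; Lukes, 1969). Let $K^*$ be the corresponding gain.

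*(1) Rescaling.* Divide states, inputs and actors by $b\le1$, and values by $b^2$. This leaves (9) unchanged up to a constant factor. The problem data become

$$f(bx)/b,\qquad g(bx),\qquad Q(bx)/b^2,\qquad \varphi(bs)/b.$$

As $b\to0$, these functions and $V^*(bx)/b^2$ converge uniformly on bounded complex sets to those of the linear-quadratic problem. Hence (3) holds on a fixed ball with constants independent of small $b$, and the overshoots have a common bound $\bar\omega$.

Take $r=\rho=4\bar\omega+1$ and $\chi=1$, and fix $\epsilon$. The proofs of Lemmas 1 and 2 and of Theorem 4(1) remain valid with $\bar\omega$ in place of $\omega$. They depend on the system only through (3), bounds for the functions on $\mathcal X_r$, and the inequality $0<\varphi'\le1$. Thus $k_1,k_2,\tau,N_*$ can be chosen independently of small $b$.

*(2) The first $i_0$ steps.* For the linear-quadratic problem, exact successive approximation from $K_0$ produces stabilizing gains $K_i\to K^*$ (Kleinman, 1968). Together with their limit, the closed-loop matrices form a compact family of Hurwitz matrices. Increase $N_*$ so that (10) holds for all of them at degree $N_*$.

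The proof of (10) uses only a speed bound for the recorded curves. It therefore also holds when $\mathcal A$ is built from trajectories of the rescaled nonlinear system.

Choose $i_0$ with $\|(K_{i_0}-K^*)x\|_{\mathcal Y_{N_*}}\le\frac12e^{-rN_*/2}$. We claim that $\nu^{(i)}\to K_ix$ as $b\to0$ for each $i\le i_0$, uniformly over the data sets.

Suppose this holds for $i$. On the finite-dimensional space $\mathcal P_{N_*}$, the operator in (9) then differs from its linear-quadratic counterpart by $o(1)$, and so does the running cost. The latter operator is uniformly injective by (10), and the exact linear-quadratic pair has zero residual. So the step is uniquely solvable, and the claim holds for $i+1$.

For small $b$, the actor $\nu^{(i_0)}$ therefore satisfies the initial condition of Theorem 4.

*(3) Extrapolation.* The rescaled pair $q^*$ is holomorphic on a ball of radius $c/b$. Hence (20) also holds with $r'=\log(1/b)-C_2$, where $C_2$ is independent of $b$. The constant in (20) may now depend on $b$. Take $b$ so small that $r'\ge2k_2$, and define

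$$\alpha=\liminf_{i\to\infty}\Big(-\frac1{N_i}\log\|\nu^{(i)}-\nu^*\|_{\mathcal Y_{N_i}}\Big)\ge k_2.$$

By (20),

$$(1+\tau)\alpha\ge\min(2\alpha,r')-k_1.$$

If $2\alpha<r'$, this gives $(1-\tau)\alpha\le k_1$. That is impossible, since $(1-\tau)k_2>k_1$. So $2\alpha\ge r'$.

Now (20), (F1) and (F3) show that the error on $\{G\le r'-k_1-2\}$ is at most $e^{-N_i}$ for large $i$. For small $b$, this set contains a ball of radius $a_0/b$, with $a_0$ independent of $b$. Undoing the scaling completes the proof. □

## 5. Analytical studies

The following examples are treated analytically; no simulations are reported.

**Example 1.** Take $\mathcal X=[-1,1]^2$, $R=1$ and

$$\dot x_1=-x_1+2x_2,\qquad \dot x_2=-x_2+u.$$

For non-real $\zeta$, let $\phi(x_1)$ be the real or imaginary part of $x_1^2/(\zeta-x_1)$. For small $\varepsilon>0$, the cost

$$Q=2x_1^2-4x_1x_2+8x_2^2+2\beta^2\log\cosh(4x_2/\beta)+\varepsilon\phi'(x_1)(x_1-2x_2)$$

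is positive definite on $\mathbb R^2$. Substitution into the HJBE gives

$$V^*=x_1^2+4x_2^2+\varepsilon\phi(x_1),\qquad \nu^*=-4x_2.$$

The optimal closed loop does not depend on $\zeta$, and it satisfies $(\mathrm H_\infty)$. The pair $q^*$ is holomorphic on $\mathcal X_r$ with $r=\gamma(\zeta)$.

Trajectories from $\mathcal X$ obey $|x_2(t)|\le e^{-t}$ and $|x_1(t)|\le(1+2t)e^{-t}$. At the corner $(1,1)$, we have $\dot x_1=1$. Thus $1<\Lambda\le2e^{-1/2}$ and $0<\omega<0.642$, and we may take $\lambda=(1,0)^{\mathrm T}$. Three conclusions follow.

- If $\gamma(\zeta)>\omega$, evaluation of the optimal actor converges, by Theorem 1. This includes $\zeta=\mathrm ia$ with $a\ge0.69$.
- If $\gamma(\zeta)>2\omega$, Theorem 4 applies. This includes $\zeta=\mathrm ia$ with $a\ge1.67$.
- For almost every $\zeta$ with $\gamma(\zeta)<\omega$, one of the two choices of $\phi$ gives divergence, by (15). A single step from the exact optimal actor then produces critics that grow exponentially at $x_*$ along a sequence of degrees.

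In particular, the condition $r>2\kappa$ in Theorem 4 cannot be replaced by $r>c\kappa$ with $c<1$.

**Example 2.** In the rotational/translational actuator studied by Luo et al. (2015), $f$ and $g$ are entire functions divided by $1-0.04\cos^2x_3$. Every stabilizing polynomial actor therefore satisfies $(\mathrm H_\infty)$. Since $\dot x_1=x_2$, every centered box has positive overshoot under every such actor, so no analysis that requires invariance covers a box. The linearization is controllable and $Q$ is a positive definite quadratic form. Theorem 5 therefore gives convergence on all sufficiently small boxes of any fixed shape.

## 6. Conclusions

On a non-invariant data region, off-policy RL with polynomial bases works by analytic continuation. For meromorphic closed loops with a polynomial input matrix, the worst-case error exponent of policy evaluation is exactly $\omega-r$. For this class, only invariant regions give convergence for all analytic costs. With a larger margin of analyticity, the whole iteration converges from a good initial actor, and on small regions any stabilizing linear actor suffices.

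The threshold has been determined exactly only for policy evaluation. For the whole iteration, $r>3\omega$ is sufficient, $r>2\omega$ is sufficient under $(\mathrm H_\infty)$, and failure can occur when $r<\omega$. The intermediate range remains open. The results also do not cover a recording interval that stays fixed as the degree grows.
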